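\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Kv}[1]{\mathbf{K}_{d,#1}^{\{n\}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short proof of the Central Limit Theorem for the Ewens--Pitman random partition in the large-$\theta$ regime via a random sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Ewens--Pitman random partition of $\{1,\ldots,n\}$ with parameters $\alpha$ and $\theta=\lambda n$, where $\alpha\in[0,1)$ and $\lambda>0$ are fixed. For the vector formed by the number of blocks and the numbers of blocks of sizes $1,\ldots,d$, with $d$ fixed, Bercu, Contardi, Dolera and Favaro stated an expansion of the mean, a strong law of large numbers and a central limit theorem. We give a short proof of all three. The covariance matrix printed in their paper is incorrect, and we obtain the correct one in elementary closed form. The two limit theorems follow from two facts: at an independent negative binomial sample size the vector is distributed as a sum of $n$ i.i.d.\ vectors, and one more sample point changes it by a bounded amount. No martingale or local limit theorem is needed.
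\end{abstract}

\tableofcontents

\section{Introduction}

The Ewens--Pitman model \cite{Pit95} is a family of laws for a random partition $\Pi_n$ of $[n]=\{1,\ldots,n\}$, indexed by $\alpha\in[0,1)$ and $\theta>-\alpha$. The choice $\alpha=0$ gives the sampling formula of Ewens \cite{Ewe72}. Only $\theta>0$ will be needed here. Write $(x)_{k,a}=\prod_{i=0}^{k-1}(x+ia)$ and $(x)_k=(x)_{k,1}$. If $K_n$ is the number of blocks of $\Pi_n$, and $\mathbf{N}_n$ lists their sizes in uniformly random order, then
\begin{equation}\label{ep}
P[K_n=k,\ \mathbf{N}_n=(n_1,\ldots,n_k)]
=\frac{n!}{(\theta)_n}\,\frac{(\theta)_{k,\alpha}}{k!}\prod_{i=1}^k w_{n_i},
\qquad w_r=\frac{(1-\alpha)_{r-1}}{r!},
\end{equation}
for all positive integers $n_1,\ldots,n_k$ with sum $n$. We denote by $K_{r,n}$ the number of blocks of size $r$.

For fixed $\theta$, the growth of these counts depends on $\alpha$. If $\alpha=0$, then $K_n/\log n$ converges almost surely to $\theta$ \cite{KH73}, and the $K_{r,n}$ converge in law to independent Poisson variables \cite{ABT92}. If $\alpha\in(0,1)$, then $K_n/n^\alpha$ and $K_{r,n}/n^\alpha$ have random almost sure limits \cite[Chapter 3]{Pit06}; see \cite{BF24,Wan26} for fluctuation results.

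\subsection{Main result}

We are concerned with the regime $\theta=\lambda n$, which is indicated by the superscript $\{n\}$, and with the vector
\[
\Kv{n}=\bigl(K_n^{\{n\}},K_{1,n}^{\{n\}},\ldots,K_{d,n}^{\{n\}}\bigr)^{\top},
\]
whose coordinates we number $0,1,\ldots,d$. The following is the main theorem of Bercu, Contardi, Dolera and Favaro \cite[Theorem 1.1]{BCDF}, with the covariance matrix corrected.

\begin{thm}\label{main}
Fix $d\ge1$, $\alpha\in[0,1)$ and $\lambda>0$. Let $\M$ and $\Sigma$ be given by \eqref{mr} and \eqref{Sigma} below. Then $\Sigma$ is symmetric and positive semidefinite, and as $n\to+\infty$:
\begin{itemize}
\item[i)]
\begin{equation}\label{mean}
\E\bigl[\Kv{n}\bigr]=n\,\M+O(1);
\end{equation}
\item[ii)] (SLLN) however the partitions for different $n$ are coupled,
\begin{equation}\label{slln}
\frac{\Kv{n}}{n}\stackrel{a.s.}{\longrightarrow}\M;
\end{equation}
\item[iii)] (CLT)
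\begin{equation}\label{clt}
\frac{\Kv{n}-n\,\M}{\sqrt n}\stackrel{w}{\longrightarrow}\mathcal{N}(\mathbf{0},\Sigma).
\end{equation}
\end{itemize}
\end{thm}

The idea of the proof is to keep $\theta=\lambda n$ but to replace the sample size $n$ by an independent negative binomial variable $T_n$ of mean $n$. The block counts and $T_n$ then form a sum of $n$ i.i.d.\ vectors, to which the classical CLT applies. To return to sample size $n$, we restrict to the event $|T_n-n|\le\delta\sqrt n$. This does not affect the law of $\Kv{n}$, and on this event each count differs by at most $\delta\sqrt n$ between the two sample sizes.

The limit $\M=(\m_0,\ldots,\m_d)^\top$ is the same as in \cite{BCDF}:
\begin{equation}\label{mr}
\m_0=\begin{cases}
\frac{\lambda}{\alpha}\bigl[\bigl(1+\frac1\lambda\bigr)^{\alpha}-1\bigr]&\text{if }\alpha>0,\\[4pt]
\lambda\log\bigl(1+\frac1\lambda\bigr)&\text{if }\alpha=0,
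\end{cases}
\qquad
\m_r=w_r\,\lambda^{1-\alpha}(1+\lambda)^{\alpha-r}\quad(r\ge1).
\end{equation}
The covariance matrix is
\begin{equation}\label{Sigma}
\Sigma=D+\frac{\alpha}{\lambda}\,\M\M^\top-\frac{\lambda}{1+\lambda}\,\mathbf{c}\,\mathbf{c}^\top .
\end{equation}
Here $D_{r,r}=D_{0,r}=D_{r,0}=\m_r$ for $0\le r\le d$, all other entries of $D$ vanish, and $\mathbf{c}=(c_0,\ldots,c_d)^\top$ has entries
\[
c_0=1+\frac{\alpha}{\lambda}\,\m_0=\Bigl(1+\frac1\lambda\Bigr)^{\alpha},
\qquad
c_r=\Bigl(r+\frac{\alpha}{\lambda}\Bigr)\m_r\quad(r\ge1).
\]

\begin{remark}
The matrix \eqref{Sigma} is not the one printed in \cite[Equations (14)--(17)]{BCDF}, and \eqref{clt} is false in general with the printed matrix. Appendix \ref{app} explains the discrepancy. The range of parameters, the centering, the scaling and the modes of convergence are those of \cite{BCDF}.
\end{remark}

Reading off the diagonal of $\Sigma$ gives the marginal limit laws.

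\begin{cor}\label{cor}
For fixed $\alpha\in[0,1)$, $\lambda>0$ and $r\ge1$, the variables $(K_n^{\{n\}}-n\m_0)/\sqrt n$ and $(K_{r,n}^{\{n\}}-n\m_r)/\sqrt n$ converge weakly to centered Gaussian laws with respective variances
\[
\Sigma_{0,0}=c_0\,\m_0-\frac{\lambda\,c_0^2}{1+\lambda},
\qquad
\Sigma_{r,r}=\m_r+\m_r^2\,\frac{\alpha(1+\lambda)-(r\lambda+\alpha)^2}{\lambda(1+\lambda)} .
\]
\end{cor}

\subsection{Related work}

For $\alpha=0$, the regime $\theta=\lambda n$ was studied by Feng \cite{Fen07}, who obtained large deviations for the number of blocks, and by Tsukuda \cite{Tsu17}, who obtained a law of large numbers and a CLT. Contardi, Dolera and Favaro \cite{CDF} extended the latter results to $\alpha\in(0,1)$, using a mixture representation and a Berry--Esseen bound for its components. Ribeiro \cite{Rib25} gave a shorter martingale proof, with rates of convergence. These limit theorems concern $K_n^{\{n\}}$ alone. A weak law for $K_{r,n}^{\{n\}}$ is due to Beraha and Favaro \cite{BeF25}.

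The only treatment of the joint CLT that we know of is \cite{BCDF}. It expands factorial moments up to order four, in three separate cases, to get a law of large numbers along the whole sequential construction. It then applies a CLT for martingale arrays and evaluates the limiting quadratic variation by hypergeometric functions. We keep the sequential construction, and the use of a fourth moment with the Borel--Cantelli lemma, but none of these three steps is needed.

Both ideas behind our proof are classical. Randomizing the sample size goes back to Shepp and Lloyd \cite{SL66} for uniform permutations; see Watterson \cite{Wat74} for the corresponding description of the Ewens model. The description of \eqref{ep} by a random number of i.i.d.\ block sizes conditioned on their sum is found in Kerov \cite{Ker06} and Pitman \cite{Pit06}, and a related compound Poisson representation in \cite{DF21}. The passage from a joint limit law to a conditional one was studied by Steck \cite{Ste57} and Holst \cite{Hol79}. Section \ref{sec_clt} is an elementary case of the principle that regularity in the conditioning variable permits this passage; see Sweeting \cite{Swe89} for equicontinuity, and Janson \cite{Jan07}, who builds on work of Nerman, for monotonicity. No result of these papers is assumed. Our contribution is to notice that, when $\theta=\lambda n$, these ideas reduce the problem to i.i.d.\ sums, and that bounded increments give all the regularity required.

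\subsection{Organization of the paper}

Theorem \ref{main} is proved in full in Section \ref{s2}. Appendix \ref{app}, which the proof does not use, compares \eqref{Sigma} with earlier formulas.

\section{Proof of Theorem \ref{main}}\label{s2}

Throughout this section $\theta=\lambda n$ and $q=1/(1+\lambda)$. The norm is Euclidean, and implied constants depend only on $\alpha$, $\lambda$ and $d$.

\subsection{Sequential construction and a random sample size}

The one fact about the model that we quote is its construction by the Chinese restaurant process \cite[Proposition 9]{Pit95}. Start from the empty partition $\Pi_0$. Given the partition $\Pi_h$ of $[h]$, with $k$ blocks, let the element $h+1$ join any given block of size $r$ with probability $(r-\alpha)/(\theta+h)$, or open a new block with probability $(\theta+\alpha k)/(\theta+h)$. Then, for every $h$, the law of $\Pi_h$ is invariant under permutations of $[h]$ and satisfies \eqref{ep} with sample size $h$.

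For each $n$ we run this process for all $h\ge0$, including $h>n$, with $\theta$ held at the value $\lambda n$. Let $\Kv{h}$ be the vector of counts of $\Pi_h$. Each step changes at most two coordinates, by one unit each, so
\begin{equation}\label{lip}
\bigl\|\Kv{h}-\Kv{n}\bigr\|\le\sqrt2\,|h-n|\qquad\text{for all }h\ge0 .
\end{equation}

Let $T_n$ be independent of the process, with the negative binomial law
\begin{equation}\label{nb}
P[T_n=h]=(1-q)^{\theta}\,\frac{(\theta)_h}{h!}\,q^h,\qquad h\ge0 .
\end{equation}
Its mean is $\theta q/(1-q)=n$ and its variance is $\theta q/(1-q)^2=n(1+\lambda)/\lambda$.

\subsection{The main lemma}

\begin{lem}\label{iid}
The vector $(\Kv{T_n},T_n)$ is distributed as the sum of $n$ independent copies of a vector $(\mathbf{Y},T)$ whose law does not depend on $n$. This vector has finite moments of all orders, its mean is $(\M,1)$, and
\[
\Cov(\mathbf{Y})=D+\frac{\alpha}{\lambda}\,\M\M^\top,\qquad
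\Cov(\mathbf{Y},T)=\mathbf{c},\qquad
\Var(T)=\frac{1+\lambda}{\lambda}.
\]
\end{lem}

\begin{proof}
The binomial series gives $\sum_{r\ge1}r w_r x^{r-1}=(1-x)^{\alpha-1}$ for $|x|<1$. By integration, $\omega:=\sum_{r\ge1}w_rq^r$ equals $[1-(1-q)^\alpha]/\alpha$ if $\alpha>0$, and $-\log(1-q)$ if $\alpha=0$. Since $\m_r=\lambda(1-q)^{-\alpha}w_rq^r$ for $r\ge1$, it follows that
\begin{equation}\label{sums}
\sum_{r\ge1}\m_r=\m_0,\qquad \sum_{r\ge1}r\,\m_r=1 .
\end{equation}

The vector $\mathbf{S}_n=(\Kv{T_n},T_n)$ is the sum of $g(|B|)$ over the blocks $B$ of $\Pi_{T_n}$, where
\[
g(r)=\bigl(1,\mathbf{1}_{\{r=1\}},\ldots,\mathbf{1}_{\{r=d\}},r\bigr)^\top\in\R^{d+2}.
\]
When \eqref{ep}, at sample size $h=n_1+\cdots+n_k$, is multiplied by \eqref{nb}, the factor $h!/(\theta)_h$ cancels. Thus, for all $k\ge0$ and $n_1,\ldots,n_k\ge1$, the list of block sizes of $\Pi_{T_n}$ equals $(n_1,\ldots,n_k)$ with probability
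\[
(1-q)^\theta\,\frac{(\theta)_{k,\alpha}}{k!}\prod_{j=1}^k w_{n_j}q^{n_j}.
\]
Summing over all lists, we obtain for $t\in\R^{d+2}$
\[
\E\bigl[e^{it\cdot\mathbf{S}_n}\bigr]=(1-q)^\theta\sum_{k\ge0}\frac{(\theta)_{k,\alpha}}{k!}\,z^k,
\qquad z=\sum_{r\ge1}w_rq^re^{it\cdot g(r)} .
\]
As $\alpha|z|\le\alpha\omega<1$, the series in $k$ equals $(1-\alpha z)^{-\theta/\alpha}$ if $\alpha>0$, and $e^{\theta z}$ if $\alpha=0$. Put
\[
\psi(t)=\sum_{r\ge1}\m_r\bigl(e^{it\cdot g(r)}-1\bigr),
\]
so that $z=\omega+(1-q)^\alpha\psi(t)/\lambda$. Substituting this and $\theta=\lambda n$ gives
\begin{equation}\label{cf}
\E\bigl[e^{it\cdot\mathbf{S}_n}\bigr]=e^{n\Lambda(t)},\qquad
\Lambda=\begin{cases}
-\frac{\lambda}{\alpha}\log\bigl(1-\frac{\alpha}{\lambda}\psi\bigr)&\text{if }\alpha>0,\\[3pt]
\psi&\text{if }\alpha=0,
\end{cases}
\end{equation}
with the principal logarithm (note that $\operatorname{Re}\psi\le0$). Since $\Lambda$ does not depend on $n$, the first claim holds with $(\mathbf{Y},T)=\mathbf{S}_1$.

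We have $\m_r=O(q^r)$, so $\Lambda$ is infinitely differentiable and all moments of $\mathbf{S}_1$ are finite. For every $\alpha\in[0,1)$ we have $\Lambda=\psi+\frac{\alpha}{2\lambda}\psi^2+O(\|t\|^3)$ as $t\to0$. The terms of order one and two, together with \eqref{sums}, give
\[
\mu:=\E[\mathbf{S}_1]=\sum_{r\ge1}\m_r\,g(r)=(\M,1),\qquad
\Cov(\mathbf{S}_1)=\sum_{r\ge1}\m_r\,g(r)g(r)^\top+\frac{\alpha}{\lambda}\,\mu\mu^\top .
\]
By \eqref{sums} again, the last sum has upper left block $D$, and the first $d+1$ entries of its last column are $1,\m_1,2\m_2,\ldots,d\,\m_d$. This yields $\Cov(\mathbf{Y})$ and $\Cov(\mathbf{Y},T)$. The variance of $T$ was recorded after \eqref{nb}.
\end{proof}

Let $\mathbf{b}=\mathbf{c}/\Var(T)$. By Lemma \ref{iid} and \eqref{Sigma},
\begin{equation}\label{reg}
\Cov(\mathbf{Y}-T\mathbf{b},\,T)=\mathbf{0},\qquad \Cov(\mathbf{Y}-T\mathbf{b})=\Sigma .
\end{equation}
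In particular, $\Sigma$ is symmetric and positive semidefinite. Define
\[
\mathbf{U}_n=\frac{\Kv{n}-n\M}{\sqrt n},\qquad
W_n=\frac{T_n-n}{\sqrt n},\qquad
\mathbf{V}_n=\frac{\Kv{T_n}-n\M}{\sqrt n}-W_n\mathbf{b}.
\]
Then $\sqrt n\,(\mathbf{V}_n,W_n)$ is distributed as the centered sum of $n$ independent copies of $(\mathbf{Y}-T\mathbf{b},T)$. Moreover, \eqref{lip} gives
\begin{equation}\label{key}
\|\mathbf{U}_n-\mathbf{V}_n\|\le L\,|W_n|,\qquad L=\sqrt2+\|\mathbf{b}\| .
\end{equation}

\subsection{Proof of the expansion \eqref{mean} and of the SLLN \eqref{slln}}

For \eqref{mean} we rederive the standard formulas for the means. By the sequential construction, for $1\le r\le h$ the set $[r]$ is a block of $\Pi_h$ with probability
\[
\prod_{j=1}^{r-1}\frac{j-\alpha}{\theta+j}\ \prod_{j=r}^{h-1}\Bigl(1-\frac{r-\alpha}{\theta+j}\Bigr)
=\frac{(1-\alpha)_{r-1}\,(\theta+\alpha)_{h-r}}{(\theta+1)_{h-1}} .
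\]
By permutation invariance, the same holds for every $r$-element subset of $[h]$. In particular $h+1$ opens a new block, that is, $\{h+1\}$ is a block of $\Pi_{h+1}$, with probability $\pi_h=(\theta+\alpha)_h/(\theta+1)_h$. Hence, for $1\le r\le n$,
\begin{equation}\label{exact}
\E\bigl[K_n^{\{n\}}\bigr]=\sum_{h=0}^{n-1}\pi_h,\qquad
\E\bigl[K_{r,n}^{\{n\}}\bigr]=n\,w_r\,\pi_{n-r}\prod_{j=1}^{r-1}\frac{n-j}{\theta+n-j}.
\end{equation}
Uniformly in $0\le h\le n$,
\[
\log\pi_h=\sum_{j=1}^h\log\Bigl(1-\frac{1-\alpha}{\lambda n+j}\Bigr)
=(\alpha-1)\log\Bigl(1+\frac{h}{\lambda n}\Bigr)+O\Bigl(\frac1n\Bigr).
\]
Thus $\pi_h=f(h/n)+O(1/n)$, where $f(x)=(1+x/\lambda)^{\alpha-1}$ is Lipschitz on $[0,1]$. For $1\le r\le d$, the two means in \eqref{exact} are therefore
\[
n\int_0^1f(x)\,\mathrm{d}x+O(1)=n\m_0+O(1),\qquad
n\,w_rf(1)\,q^{r-1}+O(1)=n\m_r+O(1).
\]
This proves \eqref{mean}.

For \eqref{slln}, recall that centered i.i.d.\ real variables satisfy
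\[
\E[(\xi_1+\cdots+\xi_n)^4]=n\,\E[\xi_1^4]+3n(n-1)\,\E[\xi_1^2]^2\le3n^2\,\E[\xi_1^4].
\]
Applied to each coordinate, this bounds $\E\|\mathbf{V}_n\|^4$ and $\E[W_n^4]$ uniformly in $n$. By \eqref{key}, $C:=\sup_n\E\|\mathbf{U}_n\|^4$ is finite. For every $\varepsilon>0$, Markov's inequality then gives
\[
P\Bigl[\bigl\|n^{-1}\Kv{n}-\M\bigr\|>\varepsilon\Bigr]\le\frac{C}{\varepsilon^4n^2}.
\]
This bound is summable and involves only the law of the $n$-th partition. The Borel--Cantelli lemma gives \eqref{slln} under any coupling.

\subsection{Proof of the CLT \eqref{clt}}\label{sec_clt}

By the CLT for i.i.d.\ vectors, $(\mathbf{V}_n,W_n)$ converges weakly to a centered Gaussian vector $(\mathbf{V},W)$ with $\Var(W)>0$. By \eqref{reg}, $\mathbf{V}$ has law $\mathcal{N}(\mathbf{0},\Sigma)$ and is independent of $W$.

Fix $t\in\R^{d+1}$ and $\delta>0$, and let $A_n=\{|W_n|\le\delta\}$. This event depends only on $T_n$, so it is independent of $\mathbf{U}_n$. It has positive probability, since it contains $\{T_n=n\}$. Hence, by \eqref{key},
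\[
\Bigl|\E\bigl[e^{it\cdot\mathbf{U}_n}\bigr]-\E\bigl[e^{it\cdot\mathbf{V}_n}\mid A_n\bigr]\Bigr|
=\Bigl|\E\bigl[e^{it\cdot\mathbf{U}_n}-e^{it\cdot\mathbf{V}_n}\mid A_n\bigr]\Bigr|
\le L\,\|t\|\,\delta .
\]
Since $P[|W|=\delta]=0$ and $P[|W|\le\delta]>0$, weak convergence and the independence of $\mathbf{V}$ and $W$ give
\[
\E\bigl[e^{it\cdot\mathbf{V}_n}\mid A_n\bigr]\longrightarrow
\E\bigl[e^{it\cdot\mathbf{V}}\mid |W|\le\delta\bigr]=e^{-t^\top\Sigma t/2}.
\]
Therefore
\[
\limsup_{n\to+\infty}\Bigl|\E\bigl[e^{it\cdot\mathbf{U}_n}\bigr]-e^{-t^\top\Sigma t/2}\Bigr|\le L\,\|t\|\,\delta .
\]
As $\delta>0$ is arbitrary, \eqref{clt} follows from L\'evy's continuity theorem. This completes the proof of Theorem \ref{main}.\qed

\appendix
\section{Details on the covariance matrix}\label{app}

Let $\widetilde\Sigma$ be the matrix of \cite[Equations (14)--(17)]{BCDF}, with its indices shifted to start at $0$. Weak limits are unique, so \eqref{clt} fails with $\widetilde\Sigma$ whenever $\widetilde\Sigma\ne\Sigma$. Also, \eqref{clt} and the bound on $\E\|\mathbf{U}_n\|^4$ imply $n^{-1}\Cov(\Kv{n})\to\Sigma$. The entries of $\Sigma$ can thus be checked against moment computations.

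\paragraph{Diagonal entries.}
The value of $\Sigma_{0,0}$ in Corollary \ref{cor} agrees with \cite[Theorem 1.2]{CDF} and \cite[Equation (1.3)]{Rib25}. By contrast, $\widetilde\Sigma_{0,0}$ equals $c_0^{-4}\,\Sigma_{0,0}$ if $\alpha>0$, and $\Sigma_{0,0}/\lambda$ if $\alpha=0$. For $r\ge1$, the factorial moment expansion in \cite[Appendix A.2.1]{BCDF} leads to the limiting variance $\m_r+2A(1)\,\m_r^2$, with the function $A$ defined there. This is our $\Sigma_{r,r}$.

\paragraph{An off-diagonal entry.}
The difference is not only one of scale factors. For $\alpha=0$, the laws \eqref{ep} form an exponential family with parameter $\log\theta$ and statistic $K_n$, so $\Cov(K_n,K_{2,n})=\theta\,\partial_\theta\E[K_{2,n}]$. The derivation of \eqref{exact} is valid for every $\theta>0$, and for $n\ge2$ it gives
\[
\E[K_{2,n}]=\frac{\theta\,n(n-1)}{2(\theta+n-1)(\theta+n-2)} .
\]
Differentiating, and then setting $\theta=\lambda n$, we find
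\[
\frac{\Cov(K_n,K_{2,n})}{n}
=\frac{\E[K_{2,n}]}{n}\Bigl(1-\frac{\theta}{\theta+n-1}-\frac{\theta}{\theta+n-2}\Bigr)
\longrightarrow\m_2\,\frac{1-\lambda}{1+\lambda}.
\]
This equals $\Sigma_{0,2}$, and it vanishes at $\lambda=1$. For $\alpha=0$ and $\lambda=1$, the printed formula gives instead $\widetilde\Sigma_{0,2}=\frac{5}{12}-\frac23\log2\ne0$.

\paragraph{The compensator.}
In \cite[Section 2.4]{BCDF}, a rescaled count vector is written as a martingale plus a compensator $\mathbf{A}_{d,n}^{\{n\}}$. The coordinates $r\ge2$ of the compensator are random, and so is the coordinate $r=1$ when $\alpha>0$. The last step of that argument replaces the compensator by its deterministic approximation, on the basis of a law of large numbers. That controls the error to order $o(n)$, whereas Slutsky's lemma requires an error $o(\sqrt n)$ in probability. The fluctuations of the compensator are therefore not accounted for in $\widetilde\Sigma$.

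\end{document}
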